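# Safe screening reduces semialgebraic atomic-norm problems to second-order cone programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Safe screening uses the duality gap to pass to a simpler problem that yields the same solution. Fan, Fang and Friedlander found that, for the nuclear norm, the atoms surviving their rule always span the whole space. We ask how simple the problem can become if a rule may replace atoms as well as discard them. For every compact semialgebraic atomic set, every linear operator, and almost all data for which the regularizer is active, a small positive gap certifies an exact reduction of the regularizer to second-order cones. This holds even when the regularizer has no semidefinite representation. For the nuclear norm, we also treat degenerate data: the least possible order of the matrix inequalities is two plus the defect of strict complementarity. Discarding atoms, in contrast, always leaves inequalities of order at least the smaller matrix dimension.

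**Keywords** convex analysis, safe screening, second-order cone programming, semialgebraic geometry.

## 1 Introduction

An atomic-norm regularizer favors solutions built from a few elements of a set $\mathcal A\subseteq\mathbb R^n$. When $\mathcal A$ is finite, a small duality gap identifies the atoms exposed by the dual solution, and the rest can be dropped. Fan, Fang and Friedlander [8] extended this principle to arbitrary atomic sets by retaining an $\epsilon$-exposed face. They also showed that for rank-one matrices this face involves every singular vector, however small the gap is.

A solver needs only that the new problem return a solution of the old one. The new atomic set need not be a subset of $\mathcal A$. This suggests our question:

*Once the duality gap is small, what is the simplest atomic set that can safely take the place of $\mathcal A$?*

We measure simplicity by the order of the linear matrix inequalities (LMIs) needed to describe the set. Order one gives polyhedra, and order two gives second-order cone representable sets.

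The answer is that order two almost always suffices. Theorem 4 constructs the replacement sets, Theorem 5 gives a gap-based test for their safety, and Proposition 6 shows that the test is passed after finitely many iterations. The only structural hypothesis is that $\mathcal A$ is semialgebraic, which covers matrix and tensor nuclear norms and moment-based norms for super-resolution. For the nuclear norm, Theorem 8 gives an explicit replacement of polynomial size and optimal order.

The reduction concerns the order of the cones. It may increase the number of variables, and we make no claim about running time.

## 2 Related work

Safe screening began with El Ghaoui et al. [7], and we use gap-based safe regions in the manner of Ndiaye et al. [15]. Guyard et al. [11] certify both zero and nonzero coordinates for the elastic net. For the nuclear norm, [8] obtains approximation bounds, and Sun and Bach [19] note that their methods give no finite-time screening. Wang and Kılınç-Karzan [20] use a region containing the dual solution to reformulate a class of strictly complementary semidefinite programs as minimax problems. Chen et al. [4] give an exact finite semidefinite formulation of the tensor nuclear norm, but it depends on the tensor being evaluated.

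No global version of our result is possible. The semidefinite cone of order $s$ requires LMIs of order $s$ [2, 9], and some compact convex semialgebraic sets have no semidefinite representation [17].

The closest positive result is due to Scheiderer [18], who sharpened work of Helton and Nie [13]. He proved that a compact convex semialgebraic set is second-order cone representable if its boundary is Nash-smooth with strictly positive curvature. Our Lemma 12 is an explicit form of his local argument. Semidefinite relaxations are also known to be exact for generic objectives [16], or near suitable nondegenerate minimizers [5].

These results concern functionals that expose isolated points. The dual solution of a regularized problem typically does not: a solution of rank two, for instance, forces it to expose a continuum of atoms. Our theorem allows arbitrary faces and corners. As in Drusvyatskiy et al. [6], we treat primal–dual pairs through Minty's parametrization.

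## 3 Preliminaries

Throughout, $\mathcal A\subseteq\mathbb R^n$ is compact and semialgebraic, $0\in\operatorname{conv}\mathcal A$, and $M:\mathbb R^n\to\mathbb R^m$ is linear. The gauge, support function and $\epsilon$-exposed face are

$$\gamma_{\mathcal A}(x)=\inf\{t\ge0\mid x\in t\operatorname{conv}\mathcal A\},\qquad \sigma_{\mathcal A}(z)=\max_{a\in\mathcal A}\langle a,z\rangle,$$

$$\mathcal F_{\mathcal A}(z,\epsilon)=\{a\in\mathcal A\mid\langle a,z\rangle\ge\sigma_{\mathcal A}(z)-\epsilon\}.$$

▶ **Definition 1** (Lift). A *lift of order $s$* of a compact convex set expresses it as the affine image of a bounded set defined by finitely many LMIs, each of order at most $s$. The *size* of the lift is the number of variables plus the number of LMIs. The *order* of the set is the least such $s$, and is infinite if there is none.

Homogenizing a lift gives a description of the epigraph of the gauge by LMIs of the same order. Apart from boundedness, which our lower bounds do not use, the order is Averkov's semidefinite extension degree [2].

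Put $C=M\operatorname{conv}\mathcal A$. Each $u\in\mathbb R^m$ splits into a point of $C$ and a normal vector at that point:

$$w(u)=\operatorname{proj}_C(u),\qquad v(u)=u-w(u).$$

▶ **Definition 2** (Exact model). A *model* is a compact convex set $\widehat{\mathcal A}\subseteq\mathbb R^n$ that contains the origin. It is *exact at $u$* if the projection of $u$ onto $M\widehat{\mathcal A}$ is $w(u)$, and every $x\in\widehat{\mathcal A}$ with $Mx=w(u)$ lies in $\operatorname{conv}\mathcal A$.

A line segment suffices for exactness at one point. A screening rule knows the solution only approximately, so it needs a model that is exact on an open set.

## 4 Problem setting

We consider the three formulations of [8], with positive parameters $\lambda,\tau,\alpha$:

$$\min_x\ p_1(x):=f(b-Mx)+\lambda\gamma_{\mathcal A}(x),\tag{P$_1$}$$

$$\min_x\ p_2(x):=f(b-Mx)\quad\text{s.t.}\quad\gamma_{\mathcal A}(x)\le\tau,\tag{P$_2$}$$

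$$\min_x\ p_3(x):=\gamma_{\mathcal A}(x)\quad\text{s.t.}\quad f(b-Mx)\le\alpha.\tag{P$_3$}$$

The loss $f$ is $L$-smooth and, in addition to the assumptions of [8], $\mu$-strongly convex. It need not be semialgebraic. The dual objectives and their constraints are

$$\begin{aligned}
d_1(y)&=f^*(y)-\langle b,y\rangle, &&\sigma_C(y)\le\lambda,\\
d_2(y)&=f^*(y)-\langle b,y\rangle+\tau\sigma_C(y),\\
d_3(y,\beta)&=\beta\big(f^*(y/\beta)+\alpha\big)-\langle b,y\rangle, &&\sigma_C(y)\le1,\ \beta>0.
\end{aligned}$$

We assume that the optimal value is finite. For a solution $x^*$, write

$$w^*=Mx^*,\qquad v^*=\nabla f(b-w^*).$$

An instance is *active* if $\langle w^*,v^*\rangle>0$. For (P$_1$), this just means $x^*\ne0$.

Given feasible primal and dual points, let $\Gamma=p_i+d_i$ be their gap, and set $\beta=1$ for $i=1,2$. Define

$$\mathcal R=\Big\{(w,v)\ \Big|\ \|w-b+\nabla f^*(y/\beta)\|^2\le\frac{2\Gamma}{\mu\beta},\quad \|v-y/\beta\|^2\le\frac{2L\Gamma}{\beta}\Big\}.$$

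▶ **Lemma 3** (Safe region). *The pair $(w^*,v^*)$ lies in $\mathcal R$.*

This is the usual gap argument, applied to both variables. All proofs are in the appendix.

## 5 The gap-based replacement rule

Our main result needs no smoothness or curvature of the atomic set.

**Theorem 4** (Local second-order cone models). *There are an integer $N$ and a closed semialgebraic set $\Sigma\subseteq\mathbb R^m$ of dimension less than $m$, both depending only on $\mathcal A$ and $M$, with the following property. For every $u_0\notin\Sigma$, some model with a lift of order two and size at most $N$ is exact on an open ball centered at $u_0$.*

*For $u_0$ in any fixed bounded set, the radius can be taken to be $c\min\{1,\operatorname{dist}(u_0,\Sigma)\}^\kappa$, with constants $c,\kappa>0$.*

The proof shows that a neighborhood of $u_0$ is ruled by affine subspaces. Along each one, $w$ moves within a face and $v$ moves within a normal cone. Transversally, the curvature is automatically positive. We replace each face by a small simplex and enclose the curved trajectory of each vertex in a set of order two. The resulting model generally extends outside $\operatorname{conv}\mathcal A$.

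The models do not depend on the loss, the data or the formulation. To connect them with an instance, define for $t>0$ and $\langle w,v\rangle>0$

$$u_t(w,v)=\frac{\sigma_C(v)}{\langle w,v\rangle}\,w+tv.$$

**Theorem 5** (Safe replacement). *Let $\widehat{\mathcal A}$ be exact on a set $W$, and let $t>0$. Suppose that*

$$\langle w,v\rangle>0\quad\text{and}\quad u_t(w,v)\in W\qquad\forall(w,v)\in\mathcal R.\tag{1}$$

*Then (P$_i$) with $\widehat{\mathcal A}$ in place of $\mathcal A$ attains the same optimal value, and each of its solutions solves the original problem.*

For a least-squares loss and a model of order two, the new problem is a second-order cone program. Its solution is exact although the gap that certified it is positive.

Cover $\mathbb R^m\setminus\Sigma$ by countably many balls from Theorem 4, and pair each with every positive rational $t$. This gives a list of tests that depends only on $\mathcal A$ and $M$. At iteration $l$ of any solver, try the first $l$ tests.

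▶ **Proposition 6** (Finite termination). *Fix $f$, a formulation and its parameter. For Lebesgue-almost every $b$ that gives an active instance, and every feasible primal–dual sequence with $\Gamma/\beta\to0$, one of these tests is passed after finitely many iterations.*

Proposition 6 of [8] gives a set limit, which is reached in finite time for finite atomic sets. Replacement gives a finite-time statement for all semialgebraic ones.

## 6 The replacement rule for nuclear norm

Let $\mathcal A$ be the set of rank-one $n_1\times n_2$ matrices of unit norm, and let $n_*=\min\{n_1,n_2\}\ge2$. Define

$$H(Z)=\begin{bmatrix}0&Z\\Z^T&0\end{bmatrix},\qquad Y(X)=H(X)_+,\qquad S(Z)=\|Z\|_2I-H(Z),$$

where the subscript $+$ denotes projection onto the semidefinite cone.

Choose an orthogonal decomposition $\mathbb R^{n_1+n_2}=E_1\oplus E_2\oplus E_3$ with $E_3\ne\{0\}$, and nonempty finite families $c_i\in E_1$ and $g_j\in E_3$. Consider symmetric matrices $Y_i$, one for each $c_i$, with entries in $[-1,1]$ and

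$$\begin{gathered}
\sum_i\operatorname{tr}Y_i\le1,\qquad \operatorname{range}Y_i\subseteq\mathbb Rc_i+E_2+E_3,\\
Y_i\big|_{\mathbb Rc_i+E_2+\mathbb Rg_j}\succeq0\qquad\forall i,j.
\end{gathered}\tag{2}$$

Here $Y|_E$ is the restriction of the quadratic form to $E$. Let $\widehat{\mathcal A}$ consist of the upper-right blocks of the matrices $2\sum_iY_i$. Its order is at most $\dim E_2+2$, and at most $\dim E_2+1$ if $E_1=\{0\}$.

▶ **Proposition 7** (Explicit model). *Let $\|X\|_*=1$ and $\langle X,Z\rangle=\|Z\|_2$. Suppose that*

$$Y(X)|_{E_1}\in\operatorname{cone}\{c_ic_i^T\},\qquad S(Z)|_{E_3}\in\operatorname{int}\operatorname{cone}\{g_jg_j^T\},\tag{3}$$

*with the interior taken among quadratic forms on $E_3$. Then $X\in\widehat{\mathcal A}$, $\sigma_{\widehat{\mathcal A}}(Z)=\|Z\|_2$, and the face of $\widehat{\mathcal A}$ exposed by $Z$ lies in $\operatorname{conv}\mathcal A$. In particular, if $Z=M^*v$, the model is exact at $MX+tv$ for every $t>0$.*

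For the rest of this section, $M=I$. Let $U_0$ have singular values $s_1\ge\dots\ge s_{n_*}$, with $\|U_0\|_*>1$. Its projection onto the nuclear-norm ball is obtained by soft thresholding at the level $\nu>0$ for which $\sum_i(s_i-\nu)_+=1$. Put

$$k=\#\{i\mid s_i>\nu\},\qquad\delta=\#\{i\mid s_i=\nu\},\qquad\Delta=\min\{|s_i-\nu|\mid s_i\ne\nu\}.$$

Thus $w(U_0)$ has rank $k$, and the top singular value of $v(U_0)$ has multiplicity $k+\delta$. Strict complementarity means $\delta=0$.

**Theorem 8** (Least order). *Suppose that $k+\delta<n_*$. The least order of a model that is exact on a neighborhood of $U_0$ is $\delta+2$. It is attained by a model of the form (2), with at most $k^2(n_1+n_2)^2$ nonscalar LMIs, that is exact whenever*

$$\|U-U_0\|_F<\frac{\Delta}{2\sqrt{n_1+n_2}}.$$

▶ **Example 9.** Example 8 of [8] shows that partial SVD is unsafe for an $n\times n$ matrix with singular values $(2,0.1,\dots,0.1)$. There $\nu=1$, $k=1$, $\delta=0$ and $\Delta=0.9$. One set described by $O(n^2)$ second-order cones therefore gives the exact solution for all data within distance $0.9/(2\sqrt{2n})$.

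For $n_*\ge3$, the matrices with $s_1=s_2+1$ and $s_2>s_3$ form a hypersurface on which $\delta=1$. Hence the bound on $\dim\Sigma$ in Theorem 4 is sharp. ◀

### 6.1 Limitations of other reductions

Our rule adds new atoms, localizes the primal as well as the dual variable, and selects its model according to the instance. Each of these features is needed.

▶ **Proposition 10** (Limitations). *Let $\widehat{\mathcal A}$ be a model.*

a) *If $\mathcal F_{\mathcal A}(Z,\epsilon)\subseteq\widehat{\mathcal A}\subseteq\operatorname{conv}\mathcal A$ for some $Z$ and $\epsilon>0$, its order is at least $n_*$.*

b) *If $\sigma_{\widehat{\mathcal A}}=\sigma_{\mathcal A}$ near a matrix $Z_0$ whose top singular value has multiplicity $r<n_*$, its order is at least $r+1$. This bound is attained.*

c) *There is $\eta>0$, depending only on $n_1$ and $n_2$, such that every model that is exact outside a set of standard Gaussian measure less than $\eta$ has order at least $n_*$.*

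## 7 Conclusion

For semialgebraic atomic sets and almost all active instances, a small duality gap allows an exact reduction of the regularizer to second-order cones. For the nuclear norm, the order that remains is governed by the failure of strict complementarity. It is independent of the rank and of the matrix dimensions.

The general construction is not efficient: $N$ may be large, and we have not bounded the cost of finding a model or checking (1). It remains to determine when the explicit models (2) save computation.

# Appendix

## A Proof of Lemma 3

Let $r^*=b-w^*$ and $\tilde v=y/\beta$. Use $p_i(x)\ge p_i(x^*)$, the primal and dual constraints, and $\langle w^*,y\rangle\le\gamma_{\mathcal A}(x^*)\sigma_C(y)$. In each formulation these give

$$\Gamma/\beta\ge f(r^*)+f^*(\tilde v)-\langle r^*,\tilde v\rangle.$$

As a function of $r^*$, the right side is $\mu$-strongly convex, with minimum zero at $\nabla f^*(\tilde v)$. As a function of $\tilde v$, it is $1/L$-strongly convex, with minimum zero at $\nabla f(r^*)$. Both bounds follow. ◀

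## B Proof of Theorem 4

We use the standard properties of semialgebraic sets from [3, Chapter 2].

### B.1 Flat directions

Let $\xi(u)$ be the point of least norm in $\{x\in\operatorname{conv}\mathcal A\mid Mx=w(u)\}$. The maps $\xi$, $w$ and $v$ are semialgebraic. Where $w$ is differentiable, put

$$J(u)=Dw(u),\qquad K(u)=\ker J(u)\oplus\ker(I-J(u)).$$

Since $v$ is the 1-Lipschitz gradient of the convex function $\frac12\operatorname{dist}^2(\cdot,C)$, the matrix $J$ is symmetric with eigenvalues in $[0,1]$. Let $\Pi(u)$ be the orthogonal projector onto $K(u)$, and let it be zero where $J$ is undefined.

Every semialgebraic function $g:\mathbb R^m\to\mathbb R$ satisfies $P(u,g(u))=0$ for some nonzero squarefree polynomial $P(u,t)$. The resultant of $P$ and $\partial_tP$ with respect to $t$ is a nonzero polynomial in $u$. So, outside a closed semialgebraic set of dimension less than $m$, the function $g$ is a continuous simple root of $P$, and hence analytic.

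Apply this to all entries of $\xi$ and $\Pi$. We obtain a dense open semialgebraic set $O$ on which they are analytic simple roots of fixed polynomials. After shrinking $O$, the ranks of $J$ and $I-J$ are also locally constant.

The next lemma is a two-sided form of the classical fact that gradient maps of constant rank have flat fibers [12].

▶ **Lemma 11.** *Let $B\subseteq O$ be an open ball and $u\in B$. If $k,k'\in K(u)$ and $u+k,u+k'\in B$, then*

$$w(u+k)=w(u)+J(u)k,\qquad\langle v(u+k),\,w(u+k')-w(u+k)\rangle=0.$$

*Proof.* Write $w,v,J$ for the values at $u$. The fiber of $w(\cdot)$ through $u$ in $B$ is $(w+N_C(w))\cap B$, where $N_C$ is the normal cone. This set is convex. By the constant rank theorem, it is also a submanifold with tangent space $\ker J$ at $u$. A convex submanifold is open in its affine hull. Hence $v+c\in N_C(w)$ for all small $c\in\ker J$.

The fiber of $v(\cdot)$ is a translate of the face exposed by $v$, intersected with $B$. The same argument gives $w\pm a\in C$ for all small $a\in\ker(I-J)$.

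Together these facts give $\langle v+c,a\rangle=0$. Thus $v+c\in N_C(w+a)$, and $w(u+a+c)=w+a$. This proves the first identity for small $k$. Analyticity extends it to the convex set $\{k\in K(u)\mid u+k\in B\}$.

The inner product in the second identity now equals $\langle v+(I-J)k,\,J(k'-k)\rangle$. Its second factor lies in $\ker(I-J)$, which is orthogonal both to $v$ and to the range of $I-J$. ◀

### B.2 Curved directions

The idea of writing a slack as a positively weighted sum of squared differences comes from Scheiderer [18, Lemma 3.12]. We use an augmented Lagrangian identity, which gives a size bound and uniqueness.

▶ **Lemma 12.** *Let $V\subseteq\mathbb R^q$ be the common zero set of polynomials $h_i$ of degree at most two whose gradients at $z_0\in V$ are linearly independent. Suppose that*

$$\langle\ell_0,z_0-z\rangle\ge c\|z-z_0\|^2$$

*for some $c>0$ and all $z\in V$ near $z_0$. Then there is a set $D$ with a lift of order two and size $O(q^3)$ such that the following holds. Whenever $(\psi,\ell)$ is close enough to $(z_0,\ell_0)$, $\psi\in V$, and $\ell$ is normal to $V$ at $\psi$, the point $\psi$ is the unique maximizer of $\langle\ell,\cdot\rangle$ over $D$.*

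*Proof.* Translate so that $z_0=0$, and write $h_i(z)=\langle g_i,z\rangle+z^TH_iz$ with $H_i$ symmetric. For $(\psi,\ell)$ as above, $\ell=\sum_i\nu_i\nabla h_i(\psi)$, with multipliers that depend continuously on $(\psi,\ell)$. The growth condition makes $\ell_0$ normal at $0$. Let $\nu_i^0$ be its multipliers.

On $V$ we have $-\langle\ell_0,z\rangle=z^T(\sum_i\nu_i^0H_i)z$. So this matrix is positive definite on the tangent space $\bigcap_i g_i^\perp$. We may therefore fix $\rho$ so large that

$$P_0:=\sum_i\nu_i^0H_i+\rho\sum_ig_ig_i^T\succ0.$$

Put $e=z-\psi$. Since $h_i(z)=\langle\nabla h_i(\psi),e\rangle+e^TH_ie$, the following is a polynomial identity in $z$:

$$-\langle\ell,e\rangle+\sum_i\big(\nu_i+\rho\langle g_i,e\rangle\big)h_i(z)=e^T\big(P+Q(z)\big)e,\tag{4}$$

where, with $\operatorname{sym}$ denoting the symmetric part,

$$Q(z)=\rho\sum_i\langle g_i,z\rangle H_i,\qquad P=\sum_i\nu_iH_i+\rho\sum_i\operatorname{sym}\big(g_i\nabla h_i(\psi)^T\big)-Q(\psi).$$

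The map $Q$ does not depend on $(\psi,\ell)$, and $P\to P_0$ as $(\psi,\ell)\to(0,\ell_0)$.

The outer products of the coordinate vectors and of their pairwise sums form a basis of the symmetric matrices, and their sum is positive definite. A congruence thus gives a basis $a_ja_j^T$ with $P_0=2\sum_ja_ja_j^T$. Expand

$$Q(z)=\sum_j(\omega_j(z)-1)\,a_ja_j^T,\qquad P=\sum_j(\eta_j+1)\,a_ja_j^T.$$

Each $\omega_j$ is a fixed affine function with $\omega_j(0)=1$. For $(\psi,\ell)$ near $(0,\ell_0)$, we have $\eta_j>0$ and $\omega_j(\psi)>0$. The right side of (4) becomes $\sum_j(\omega_j(z)+\eta_j)\langle a_j,e\rangle^2$.

Consider the linear functionals $\mathsf E$ on polynomials of degree at most three that are bounded by one in absolute value on monomials and satisfy

$$\mathsf E[1]=1,\qquad\mathsf E[h_i]=\mathsf E[z_lh_i]=0\quad\forall i,l,$$

$$\mathsf E\left[\omega\begin{pmatrix}1&\langle a_j,z\rangle\\\langle a_j,z\rangle&\langle a_j,z\rangle^2\end{pmatrix}\right]\succeq0\qquad\forall j,\ \ \omega\in\{1,\omega_j\}.$$

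Let $D$ be the set of vectors $\mathsf E[z]$. This is a lift of the stated order and size. Evaluation at $\psi$ is feasible, so $\psi\in D$. Applying any feasible $\mathsf E$ to (4) gives

$$\langle\ell,\psi-\mathsf E[z]\rangle\ge\sum_j\eta_j\,\mathsf E\big[\langle a_j,e\rangle^2\big]\ge\sum_j\eta_j\langle a_j,\mathsf E[z]-\psi\rangle^2.$$

The first inequality uses the LMIs with $\omega=\omega_j$, and the second uses those with $\omega=1$. The $a_j$ span $\mathbb R^q$, so the maximizer is unique. ◀

### B.3 Assembling the model

*Step 1: coordinates.* Fix $u_0\in O$ and a ball $B\subseteq O$ around it. The subscript $0$ on $w,v,J,K$ denotes the value at $u_0$. For $\theta\in K_0^\perp$ and $k\in K_0$, define

$$\Psi(\theta,k)=u_0+\theta+\Pi(u_0+\theta)k.$$

Its derivative at the origin is the identity, so $\Psi$ is a local diffeomorphism. Apply Lemma 11 at $u_0+\theta$. For small arguments, $w(\Psi(\theta,k))$ is affine in $k$, and

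$$w(\Psi(\theta,k'))\ \text{ maximizes }\ \langle v(\Psi(\theta,k)),\cdot\rangle\ \text{ over }C.\tag{5}$$

*Step 2: transversal curvature.* Let $F(u)=\langle v_0,w_0-w(u)\rangle\ge0$. The function $u'\mapsto\langle v(u),w(u')\rangle$ is maximized at $u$, so $J(u)v(u)=0$. Hence

$$\nabla F(u)=J(u)(v(u)-v_0),\qquad\nabla^2F(u_0)=J_0(I-J_0).$$

This Hessian is positive definite on $K_0^\perp$. By continuity, the Hessian of $\theta\mapsto F(\Psi(\theta,k))$ at $\theta=0$ is positive definite for all small $k$. By (5), this nonnegative function vanishes at $\theta=0$. It therefore grows quadratically.

Choose a small simplex in $K_0$ that has the origin in its interior relative to $K_0$. Call its vertices $k_a$. There are at most $m+1$ of them, and just one if $K_0=\{0\}$. Put

$$x_a(\theta)=\xi(\Psi(\theta,k_a))\in\operatorname{conv}\mathcal A.$$

For some $c>0$ and all small $\theta$,

$$\langle v_0,Mx_a(0)-Mx_a(\theta)\rangle\ge c\|\theta\|^2.\tag{6}$$

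*Step 3: a quadratic system for each vertex.* Fix $a$. Let $P_{ij}$ and $P_i$ be the polynomials chosen for the entries of $\Pi$ and $\xi$. The triple $(\theta,\pi,x)=(\theta,\Pi(u_0+\theta),x_a(\theta))$ satisfies

$$P_{ij}(u_0+\theta,\pi_{ij})=0,\qquad P_i(u_0+\theta+\pi k_a,\,x_i)=0.$$

The Jacobian with respect to $(\pi,x)$ is triangular with nonzero diagonal, because the roots are simple.

Introduce a variable for each monomial of degree between two and the largest degree in this system. Define each by an equation that sets it equal to a product of two monomials of lower degree. The original equations become linear in the enlarged set of variables. The Jacobian with respect to all variables except $\theta$ remains invertible, since eliminating the new variables returns the previous Jacobian.

We obtain quadratic equations with independent gradients, in a number of variables that is bounded independently of $u_0$. Their zero set is locally the graph of an analytic function of $\theta$. Write its points as $z_a(\theta)$.

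Since $\|z_a(\theta)-z_a(0)\|=O(\|\theta\|)$, inequality (6) verifies the hypothesis of Lemma 12 for the functional $z\mapsto\langle v_0,Mx\rangle$. Let $\mathcal A_a$ be the projection of the resulting set $D$ onto the $x$-coordinates, and define

$$\widehat{\mathcal A}=\operatorname{conv}\Big(\{0\}\cup\bigcup_a\mathcal A_a\Big)=\Big\{\sum_a x^a\ \Big|\ x^a\in t_a\mathcal A_a,\ t_a\ge0,\ \sum_at_a\le1\Big\}.$$

Homogenizing the bounded lifts, as in [13], gives a lift of order two. Its size is at most some $N$ that depends only on $\mathcal A$ and $M$.

*Step 4: exactness.* Let $u=\Psi(\theta,k)$ be close to $u_0$, so that $k$ lies in the simplex, and write $v=v(u)$. By (5), $z_a(\theta)$ maximizes $z\mapsto\langle v,Mx\rangle$ on the graph, with value $\sigma_C(v)$. This functional is thus normal to the graph at $z_a(\theta)$. By Lemma 12, $x_a(\theta)$ is the unique maximizer of $\langle v,M\cdot\rangle$ over $\mathcal A_a$.

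Since $\sigma_C(v)\ge0$, the maximum over $\widehat{\mathcal A}$ is also $\sigma_C(v)$. Every maximizer is a convex combination of $0$ and the $x_a(\theta)$, and so lies in $\operatorname{conv}\mathcal A$. By affinity in $k$, the point $w(u)$ is a convex combination of the $Mx_a(\theta)$.

Thus $w(u)\in M\widehat{\mathcal A}$, and $v$ is normal to $M\widehat{\mathcal A}$ there. Any preimage of $w(u)$ in $\widehat{\mathcal A}$ is a maximizer. The model is therefore exact at $u$.

*Step 5: the radius.* Let $\varrho(u)$ be the supremum of the $t\in[0,1]$ for which some model with a lift of order two and size at most $N$ is exact on the open ball of radius $t$ around $u$. Such lifts have boundedly many coefficients, so $\varrho$ is semialgebraic by quantifier elimination. It is 1-Lipschitz, and it is positive on $O$. Set $\Sigma=\varrho^{-1}(0)$.

The Łojasiewicz inequality [3, Corollary 2.6.7] states that if $g_1,g_2$ are continuous semialgebraic functions on a compact semialgebraic set and $g_1^{-1}(0)\subseteq g_2^{-1}(0)$, then $|g_1|\ge c|g_2|^\kappa$ for some $c,\kappa>0$. Apply it on a closed ball with $g_1=\varrho/2$ and $g_2=\min\{1,\operatorname{dist}(\cdot,\Sigma)\}$. ◀

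## C Proof of Theorem 5

Put $\tau^*=\gamma_{\mathcal A}(x^*)$ and $\lambda^*=\sigma_C(v^*)$. By Lemma 3 and (1), the instance is active, so $\tau^*>0$.

The point $w^*$ minimizes $f(b-\cdot)$ over $\tau^*C$. This is immediate for (P$_1$) and (P$_2$). For (P$_3$), a point of $\tau^*C$ with loss below $\alpha$ could be scaled down to improve the objective. The same argument shows that $f(b-w^*)=\alpha$ in that case.

It follows that $v^*\in N_C(w^*/\tau^*)$ and $\langle w^*,v^*\rangle=\tau^*\lambda^*$, so $\lambda^*>0$. Varying the scale of $x^*$ shows that $\lambda^*=\lambda$ in (P$_1$) and $\tau^*=\tau$ in (P$_2$).

Now $u_t(w^*,v^*)=w^*/\tau^*+tv^*$ lies in $W$ and projects to $w^*/\tau^*$. Exactness gives $w^*\in\tau^*M\widehat{\mathcal A}$ and $\sigma_{M\widehat{\mathcal A}}(v^*)=\lambda^*$. By the first fact, the new problem has a feasible point with objective at most the original optimal value. By the second, $\langle v^*,Mx\rangle\le\lambda^*\gamma_{\widehat{\mathcal A}}(x)$ for all $x$. Strong convexity then gives

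$$f(b-Mx)+\lambda^*\gamma_{\widehat{\mathcal A}}(x)\ge f(b-w^*)+\lambda^*\tau^*+\tfrac\mu2\|Mx-w^*\|^2.\tag{7}$$

Let $x$ be any feasible point of the new problem with objective at most the original optimal value. In each formulation, the left side of (7) is at most $f(b-w^*)+\lambda^*\tau^*$. Hence $Mx=w^*$ and $\gamma_{\widehat{\mathcal A}}(x)=\tau^*$, so the optimal values agree. Exactness also gives $x/\tau^*\in\operatorname{conv}\mathcal A$, so $x$ solves the original problem. ◀

## D Proof of Proposition 6

Define the semialgebraic set

$$\mathcal N=\{(c,e)\mid c\in C,\ e\in N_C(c),\ \|e\|=1,\ c+te\in\Sigma\ \ \forall t>0\}.$$

The map $(c,e,t)\mapsto c+te$ is injective on $\mathcal N\times(0,\infty)$, because $c$ is the projection of its value. That product therefore has dimension at most $m-1$.

For an active instance, put $c=w^*/\tau^*$ and $e=v^*/\|v^*\|$. Then $\langle c,e\rangle>0$. The optimality relations of Appendix C give, in the three formulations respectively,

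$$b=\tau^*c+\nabla f^*\Big(\frac{\lambda e}{\langle c,e\rangle}\Big),\qquad b=\tau c+\nabla f^*(\|v^*\|e),\qquad b=\tau^*c+r(e).$$

Here $r(e)$ is a point of $\{f=\alpha\}$ at which $\nabla f$ is a positive multiple of $e$.

The map $r(\cdot)$ is single-valued and Lipschitz. Indeed, let $G$ bound $\|\nabla f\|$ on this compact level set, and let $r,r'$ correspond to $e,e'$. Strong convexity gives $\langle e,r-r'\rangle\ge\mu\|r-r'\|^2/(2G)$. Adding the symmetric inequality yields $\|r-r'\|\le(G/\mu)\|e-e'\|$.

In each case, $b$ is a locally Lipschitz function of $(c,e)$ and one positive scalar. So the data for which $(c,e)\in\mathcal N$ form a set of Hausdorff dimension at most $m-1$.

For any other active instance, $u_t(w^*,v^*)\notin\Sigma$ for some $t>0$. We may take $t$ rational because $\Sigma$ is closed. This point lies in one of the listed open balls. The regions $\mathcal R$ contain $(w^*,v^*)$ and their diameters tend to zero. By continuity of $u_t$, the corresponding test holds at all sufficiently late iterations. ◀

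## E Proof of Proposition 7

We use a splitting familiar from conic formulations of matrix-fractional problems [14]. Let $Y\succeq0$ and suppose that $Y|_E=\sum_it_ic_ic_i^T$ with $t_i\ge0$. Relative to $E\oplus E^\perp$, the generalized Schur complement gives

$$Y=\begin{bmatrix}I\\G\end{bmatrix}Y|_E\begin{bmatrix}I\\G\end{bmatrix}^T+\begin{bmatrix}0&0\\0&R\end{bmatrix}$$

for some $G$ and some $R\succeq0$. Hence $Y=\sum_iY_i$, where $Y_i\succeq0$ has range in $\mathbb Rc_i+E^\perp$.

The matrix $Y(X)$ has trace one and upper-right block $X/2$. Splitting it along $E_1$ shows that $X\in\widehat{\mathcal A}$.

Next, let $(Y_i)$ satisfy (2). We claim that

$$\langle Y_i,S'\rangle\ge0\quad\text{whenever }S'\succeq0\text{ and }S'|_{E_3}\in\operatorname{cone}\{g_jg_j^T\}.\tag{8}$$

Splitting $S'$ along $E_3$ writes it as a sum of matrices $aa^T$, each with $a\in E_1+E_2+\mathbb Rg_j$ for some $j$. The value $a^TY_ia$ is unchanged when $a$ is projected onto $\mathbb Rc_i+E_2+E_3$. That projection lies in $\mathbb Rc_i+E_2+\mathbb Rg_j$, so (2) gives (8).

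For the corresponding point $X'\in\widehat{\mathcal A}$,

$$\langle X',Z\rangle=\|Z\|_2\sum_i\operatorname{tr}Y_i-\sum_i\langle Y_i,S(Z)\rangle\le\|Z\|_2.$$

If equality holds, then $\langle Y_i,S(Z)\rangle=0$ for each $i$. By the interior condition in (3), we may apply (8) to $S(Z)+\eta aa^T$ for any vector $a$ and small $\eta>0$. This gives $Y_i\succeq0$. Then $\|X'\|_*\le\sum_i\operatorname{tr}Y_i\le1$. ◀

## F Proof of Theorem 8

Our lower bounds use a local version of the Ramsey argument of Averkov [2], which extends that of Fawzi [9].

▶ **Lemma 13.** *Let $s\ge2$. Suppose that for all unit vectors $a$ near $e_1$ and $c$ near $e_s$ in $\mathbb R^s$, there are points $x(a)\in\widehat{\mathcal A}$ and affine functions $\ell_c\ge0$ on $\widehat{\mathcal A}$ with $\ell_c(x(a))=\langle a,c\rangle^2$. Then $\widehat{\mathcal A}$ has order at least $s$.*

*Proof.* Suppose that there is a lift with LMIs $L_j\succeq0$ of order at most $s-1$. Restrict to the affine hull of its feasible set, and compress each $L_j$ to its range at a relative interior point. This makes the system strictly feasible. Append the constant block $1$. Conic duality then gives, as in [10],

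$$\langle a,c\rangle^2=\sum_j\langle A_j(a),B_j(c)\rangle,\qquad A_j(a),B_j(c)\succeq0,$$

with matrices of order at most $s-1$.

For small $t>0$, let $a_t$ be the normalization of $(1,t,\dots,t^{s-1})$. For a set $T$ of $s-1$ such numbers, let $c_T$ be the normalized coefficient vector of the monic polynomial with roots $T$. These vectors are near $e_1$ and $e_s$, respectively, and $\langle a_t,c_T\rangle=0$ exactly when $t\in T$.

Put $V_j(T)=\sum_{t\in T}\operatorname{range}A_j(a_t)$. By Ramsey's theorem, there is an infinite set of parameters on which $\dim V_j(T)$ depends only on $j$ and $|T|$, for $|T|\le s$. These dimensions lie between $0$ and $s-1$. So for each $j$, they agree at two consecutive cardinalities $l$ and $l+1$, with $l\le s-1$.

Within this infinite set, take $|T|=s-1$ and $t\notin T$. For a subset $T'\subseteq T$ of size $l$,

$$\operatorname{range}A_j(a_t)\subseteq V_j(T')\subseteq V_j(T)\subseteq\ker B_j(c_T).$$

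This holds for every $j$, so $\langle a_t,c_T\rangle=0$, a contradiction. ◀

Write $r=k+\delta$, $X_0=w(U_0)$ and $Z_0=v(U_0)$. In the singular bases of $U_0$,

$$X_0=\operatorname{diag}\big((s_i-\nu)_+\big),\qquad Z_0=\operatorname{diag}\big(\min\{s_i,\nu\}\big).$$

Here and below, smaller matrices are padded with zeros.

*Upper bound.* Take $E_1=\operatorname{range}Y(X_0)$ and $E_3=\operatorname{range}S(Z_0)$. These spaces are orthogonal, and the complement $E_2$ of their sum has dimension $\delta$. In orthonormal eigenbases, $Y(X_0)|_{E_1}$ and $S(Z_0)|_{E_3}$ are diagonal with diagonal entries at least $\Delta$.

Let the $c_i$ be the basis vectors of $E_1$ together with their pairwise sums and differences. Choose the $g_j$ in the same way in $E_3$. There are $k^2$ and $(n_1+n_2-r)^2$ of them. Their outer products generate the diagonally dominant matrices with nonnegative diagonal [1].

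Let $R=\|U-U_0\|_F<\Delta/(2\sqrt{n_1+n_2})$, and put $X=w(U)$ and $Z=v(U)$. By nonexpansiveness, $\|X-X_0\|_F\le R$ and $\|Z-Z_0\|_F\le R$. Since $R<\nu$, we have $Z\ne0$, and hence $\|X\|_*=1$.

In the chosen bases, every row of $(Y(X)-Y(X_0))|_{E_1}$ has one-norm at most $\sqrt{2k}\,R$. Every row of $(S(Z)-S(Z_0))|_{E_3}$ has one-norm at most $(1+\sqrt{n_1+n_2})R$. Both bounds are less than $\Delta$. The two restrictions in (3) are thus strictly diagonally dominant with positive diagonal, and Proposition 7 applies.

*Lower bound.* Let $a$ and $c$ be unit vectors supported on the $\delta+2$ coordinates $k,\dots,r+1$, with $a$ near $e_k$ and $c$ near $e_{r+1}$. Define

$$X(a)=X_0+(s_k-\nu)(aa^T-e_ke_k^T),$$

$$Z(c)=Z_0+(\nu-s_{r+1})(e_{r+1}e_{r+1}^T-cc^T).\tag{9}$$

Then $\|X(a)\|_*=1$, $\|Z(c)\|_2=\nu$, and

$$\nu-\langle X(a),Z(c)\rangle=(s_k-\nu)(\nu-s_{r+1})\langle a,c\rangle^2.$$

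If $a\perp c$, the matrix $X(a)+Z(c)$ is near $U_0$ and projects to $X(a)$. Exactness then gives $X(a)\in\widehat{\mathcal A}$ and $\sigma_{\widehat{\mathcal A}}(Z(c))=\nu$. Every $a$ near $e_k$ is orthogonal to some $c$ near $e_{r+1}$, and conversely. So both conclusions hold on full neighborhoods, and Lemma 13 gives order at least $\delta+2$. ◀

## G Proof of Proposition 10

a) Work in the singular bases of $Z$. For unit $a\in\mathbb R^{n_*}$ near $e_1$, we have $aa^T\in\mathcal F_{\mathcal A}(Z,\epsilon)$. For unit $c$, the function $\ell_c(X)=1-\langle X,I-cc^T\rangle$ is nonnegative on $\operatorname{conv}\mathcal A$, and $\ell_c(aa^T)=\langle a,c\rangle^2$. Apply Lemma 13.

b) Work in the singular bases of $Z_0$, with singular values $\nu=s_1=\dots=s_r>s_{r+1}$. Define $Z(c)$ by (9), now for unit $c\in\mathbb R^{r+1}$ near $e_{r+1}$. Exposed faces are subdifferentials of the support function, so $Z(c)$ exposes the same face of $\widehat{\mathcal A}$ as of $\operatorname{conv}\mathcal A$. Hence $aa^T\in\widehat{\mathcal A}$ for every unit $a\in\mathbb R^{r+1}$ near $e_1$. Apply Lemma 13 with

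$$\ell_c=\frac{\nu-\langle\cdot,Z(c)\rangle}{\nu-s_{r+1}}.$$

For attainment, use Proposition 7 with $E_1=\{0\}$, $E_2=\ker S(Z_0)$, and the $g_j$ chosen as in Appendix F.

c) Let $O_1$ and $O_2$ be the sets of matrices outside the nuclear-norm ball with $(k,\delta)=(1,0)$ and $(k,\delta)=(n_*-1,0)$, respectively. Both are nonempty, open, and invariant under left and right orthogonal transformations. Let $\eta$ be half the smaller of their Gaussian measures.

Suppose that $\widehat{\mathcal A}$ has finite order and is exact outside a set of measure less than $\eta$. The set $\Omega$ on which it is exact is semialgebraic, so it differs from its interior by a null set.

Draw $U_1$ and $U_2$ from the Gaussian distribution conditioned on $O_1$ and on $O_2$. By invariance, we may couple them to have the same Haar-distributed ordered singular bases. Each misses $\operatorname{int}\Omega$ with probability less than $1/2$. Thus some such pair lies in $\operatorname{int}\Omega$.

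Work in the common bases of this pair, and conjugate by small rotations of the first $n_*$ coordinates. Exactness near $U_1$ gives $aa^T\in\widehat{\mathcal A}$ for all unit $a$ near $e_1$. Exactness near $U_2$, whose threshold $\nu$ exceeds its smallest singular value $s_{n_*}$, gives

$$\sigma_{\widehat{\mathcal A}}\big(\nu I-(\nu-s_{n_*})cc^T\big)=\nu$$

for all unit $c$ near $e_{n_*}$. As in part (b), Lemma 13 gives order at least $n_*$. ◀
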